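# Network-Independent Regret against Arbitrary Opponents in Network Stochastic Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing regret bounds for network stochastic zero-sum games require the opposing team to reach consensus, and their leading term grows with the mixing time of the network. We study an arbitrary opposing team, which may show a different action to every agent. Let $\tau$ bound the time that information needs to cross the network, and let $d$ be the dimension of the opponent's strategy set. For Lipschitz convex-concave costs in fixed dimension, we give a distributed algorithm with regret
$$\tilde O\big(\sqrt T+\tau\,(T/\tau)^{\max\{0,\,1/2-2/d\}}\big).$$
Thus the $\sqrt{\tau T}$ barrier of distributed online learning does not apply to such games, and the network drops out of the bound once $T\ge\tau^{\max\{2,1+d/4\}}$. For a fixed number of agents, both statements are optimal up to logarithmic factors: the regret among algorithms with polylogarithmic message length, and the transient time among all algorithms. For smooth costs, the leading term is $O(\sqrt T)$ with a constant free of the network and of both dimensions, and we again find the optimal transient time. Finally, we determine exactly how far from equilibrium no-regret play can stay without consensus.

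## 1 INTRODUCTION

A no-regret algorithm protects a player of a two-person zero-sum game whatever the other player does. In a network zero-sum game [3, 4], each player is a team, the cost is spread over its agents, and each agent sees only some members of the other team. Inspectors searching for evaders are a typical example [5]. Huang, Lei and Hong [1] measure regret in this setting by comparing each agent with the best fixed response to what that agent has seen. They prove an $O(\sqrt T)$ bound for distributed stochastic mirror descent (D-SMD).

That bound has two limitations. It assumes that the opposing team also runs D-SMD, and against other opponents D-SMD can have linear regret (Proposition 1). Also, the coefficient of $\sqrt T$ grows with the mixing time, although the simulations in [1] show little effect of the topology. Against an adversary such a factor looks unavoidable: for arbitrary losses, a delay of $\tau$ rounds forces regret $\Omega(\sqrt{\tau T})$ [6, 7].

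The losses in a game are not arbitrary, however. An agent observes the opponent's move at once. What it lacks is the cost function held by its teammates, and that function never changes. This paper determines how much of the factor $\sqrt\tau$ survives this structure.

### 1.1 Contributions

We propose distributed predictive mirror descent (D-PMD). It uses one stochastic subgradient per agent and round, and works on every uniformly jointly strongly connected sequence of digraphs.

- *Regret for Lipschitz costs*: D-PMD attains the bound in the abstract against every opposing team (Theorem 1). The exponent involves only the opponent's dimension. For $d\le4$, the network costs only an additive $\tilde O(\tau)$.
- *Regret for smooth costs*: an efficient version has a leading term of the same order as centralized stochastic gradient descent, with no logarithms (Theorem 2).
- *Lower bounds*: we prove matching information-theoretic bounds for a fixed number of agents (Theorem 3 and Corollary 1).
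- *Convergence*: vanishing regret forces equilibrium in every game exactly when the observation weights are reversible (Theorem 4). This answers a question raised in [1].

The longer proofs are in the appendix.

### 1.2 Related Work

**Learning in network zero-sum games.** Equilibrium seeking by two networks was studied in [3, 4], and regret in [1, 2]. These analyses use consensus on both sides. The positive part of Theorem 4 follows the argument for zero-sum polymatrix games [5]. Its converse uses the separation argument that characterizes common priors [19].

**Delays and networks.** For arbitrary losses and a gossip matrix with spectral gap $\lambda$, the optimal regret is $\tilde\Theta(\lambda^{-1/4}\sqrt T)$ [7]. Network independence and sharp transient times are known in stochastic optimization [8], where there is no adversary. Hints [9] have been used to offset delays [10], and so have intermediate observations from a finite set [11]. We know of no earlier network-independent bound for continuous games with an adversarial opponent.

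**Techniques.** Querying one random round is the device of label-efficient prediction [12]. Shrinking a focus region and restarting at negative regret comes from bandit convex optimization [13, 14]. Our stored gradients resemble those of variance-reduced methods [15], and our multiscale halving predictor is close to [16]. The exponent $1/2+2/d$ also governs randomized integration of convex functions [18].

## 2 Preliminaries & Problem Formulation

**Notations.** Norms are Euclidean unless stated otherwise, and $a_+=\max\{a,0\}$. The Bregman divergence of a regularizer $\psi$ is $D_\psi$. The symbol $\tilde O$ hides a constant and a power of $\log T$. Both may depend on the dimensions, the diameters and the constants in the assumptions, but not on the network.

### 2.1 Two-Network Stochastic Zero-Sum Game

The networks $\Sigma_1,\Sigma_2$ have compact convex strategy sets $X_1\subset\mathbb R^m$ and $X_2\subset\mathbb R^d$, with diameters $D_1,D_2$. Network $\Sigma_1$ has $n$ agents and minimizes
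$$U(x,y)=\frac1n\sum_{j=1}^nf_j(x,y),$$
where $f_j$ is the expected cost of agent $j$. Network $\Sigma_2$ maximizes $U$.

The digraph of $\Sigma_1$ may change every round, and its union over any $B$ consecutive rounds is strongly connected. Put $\tau=nB$. A message that everyone forwards reaches at least one new agent every $B$ rounds, so it reaches all agents within $\tau$ rounds.

In round $t$, agent $i$ does four things in order:

1. It plays $x_{1,i}(t)\in X_1$.
2. It observes its *view* $u_{2,i}(t)\in X_2$, a weighted average of the actions of its neighbors in $\Sigma_2$.
3. It samples one subgradient of $f_i$ at a point of its choice.
4. It sends a message to its out-neighbors.

Agents know their labels, $n$, $B$, $T$, the strategy sets and the constants below.

**Assumption 1.** Each $f_j$ is convex-concave and $L$-Lipschitz in each argument.

**Assumption 2.** Every sample uses fresh independent noise. A sample of agent $j$ at $(x,y)$ has mean in $\partial_1f_j(x,y)$ and variance at most $\nu^2$.

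### 2.2 No-Regret Learning

An *opponent* chooses all views of round $t$ as any randomized function of the game and the whole past. The past includes the samples, messages and random bits already used by $\Sigma_1$. The regret of agent $i$ and its pseudo regret [1] are
$$R_1^{(i)}(T)=\max_{x\in X_1}\sum_{t=1}^T\big[U(x_{1,i}(t),u_{2,i}(t))-U(x,u_{2,i}(t))\big],$$
$$\bar R_1^{(i)}(T)=\max_{x\in X_1}\mathbb E\sum_{t=1}^T\big[U(x_{1,i}(t),u_{2,i}(t))-U(x,u_{2,i}(t))\big].$$
Clearly $\bar R_1^{(i)}\le\mathbb ER_1^{(i)}$. The next statement shows why agents must be free to sample at their teammates' views.

**Proposition 1.** *If every agent samples only at its own views, as in D-SMD, then $\bar R_1^{(1)}(T)\ge T$ in some bilinear game with exact gradients.*

*Proof.* Take $n=2$, $X_1=[-1,1]$, $X_2=[0,1]$, $f_1=0$ and $f_2=2\sigma xy$ with $\sigma=\pm1$. Let agent 1 always see $1$ and agent 2 always see $0$. Every sample is zero, so play does not depend on $\sigma$. The regret $\sum_t(1+\sigma x_{1,1}(t))$ therefore averages to $T$ over the two signs. ∎

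## 3 Proposed D-PMD Algorithm

Rounds are grouped into blocks of length $\ell\ge3\tau$. Each agent runs two independent copies of Algorithm 1, one on the odd blocks and one on the even blocks. After its block, a copy issues one query, which the team processes while the other copy plays. Queries are forwarded during the first third of that block, samples are taken during the second third, and results are forwarded during the last third.

From now on we describe one copy of one agent. We write $I_k$ for its $k$th block and $u_t$ for its view. The loss vectors $g_t$, the predictor and the queries are specified in Sections 3.1 and 3.2.

> **Algorithm 1: D-PMD.**
>
> **Input:** a compact convex set $Z$, a regularizer $\psi$ that is 1-strongly convex for some norm, a step size $\eta$, and an anchor $z_1\in Z$.
>
> For $k=1,2,\dots$:
>
> 1. In the $j$th round $t$ of $I_k$, choose
> $$w_t=\arg\min_{w\in Z}\Big\{\Big\langle\sum_{s\in I_k,\,s<t}\tilde g_s,w\Big\rangle+\frac{1+j/\ell}{\eta}D_\psi(w,z_k)\Big\}.$$
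> Observe $u_t$. Use it and the earlier answers to form a prediction $\tilde g_t$ of $g_t$.
> 2. After the block, draw $s_k$ uniformly from $I_k$. Ask the team for an estimate $a_k$ of $g_{s_k}$.
> 3. Put $c_k=\ell(a_k-\tilde g_{s_k})$ and
> $$z_{k+1}=\arg\min_{w\in Z}\Big\{\Big\langle c_k+\sum_{t\in I_k}\tilde g_t,w\Big\rangle+\frac3\eta D_\psi(w,z_k)\Big\}.$$

**Remark 1.** The pull toward the anchor grows during a block. As a result, the delay multiplies only the *squared* prediction error (Lemma 1), which the optimal exponents require.

### 3.1 Smooth Costs

Take $Z=X_1$, $\psi=\frac12\|\cdot\|^2$ and $g_t=\nabla_1U(w_t,u_t)$, and play $w_t$. The answer $a_k$ is the average of $B$ samples from each agent at $(w_{s_k},u_{s_k})$. Serving all $n$ queries takes $\tau$ rounds, so we set $\ell=3\tau$.

Answers are stored in a binary tree. Its root is a cube of side $D_2$ containing $X_2$. Each cell is halved along one coordinate, with the coordinates taken cyclically. We store $a_k$ in the shallowest empty node whose cell contains $u_{s_k}$. The prediction $\tilde g_t$ is the content of the deepest occupied node whose cell contains $u_t$, or zero if the tree is empty.

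### 3.2 Lipschitz Costs

Rescale the costs so that $LD_1\le1$, and work in the affine hull of $X_1$. Subgradients may now jump, so we predict function values. Predicting them on all of $X_1\times X_2$ would put $m+d$ in the exponent. We therefore predict them only on a small *pool* $\mathcal P\subset X_1$, which changes over time. Put
$$J=2+\lceil m(8m)^m\log T\rceil,\qquad \gamma=\frac1{64mJ},\qquad M=\lceil(1+8m/\gamma)^m\rceil,\qquad\ell=3M\tau .$$

**Running on a pool.** Let $|\mathcal P|\le M$ and fix $x_0\in X_1$. Run Algorithm 1 on the simplex over $\mathcal P$, with the entropic regularizer, uniform $z_1$, and
$$g_t(p)=U(p,u_t)-U(x_0,u_t).$$
The agent plays $\sum_pw_t(p)\,p$. Each coordinate of $g_t$ is predicted as in Lemma 2.

To estimate $g_{s_k}(p)$, each agent draws $B$ uniform points on the segment $[x_0,p]$ and samples there at the view $u_{s_k}$. It reports the average inner product of these samples with $p-x_0$. The mean of the reports is unbiased, because a Lipschitz convex function on a segment is the integral of its slope. Transmitted points and numbers are rounded to $O(\log T)$ bits, which changes an answer or its mean by $O(1/T)$.

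The *advantage* of the run over a point $x$, and its estimate at a pool point, are
$$A(x)=\sum_t\Big[U(x,u_t)-\sum_pw_t(p)U(p,u_t)\Big],\qquad 
\hat A(p)=\sum_t\langle\tilde g_t,\mathbf 1_p-w_t\rangle+\sum_k\langle c_k,\mathbf 1_p-w_{s_k}\rangle,$$
where $\mathbf 1_p$ is a vertex of the simplex. The function $A$ is convex, and the regret against $x$ is at most $-A(x)$. Lemma 3 provides a number $\rho\ge\ell$ such that $A\ge-\rho$ and $|\hat A-A|\le\rho$ on the pool, with high probability. Put $\Theta=8J\rho$.

**Choosing the pools.** Play is divided into phases, and each phase into epochs. Epoch $j$ has a convex body $E_j\subset X_1$. By John's theorem, there are affine coordinates in which $\mathbb B_j(1)\subset E_j\subset\mathbb B_j(m)$, where $\mathbb B_j(r)$ is the ball of radius $r$ about the origin.

In these coordinates, let $\mathcal P_j$ be a maximal $\gamma/4$-separated subset of $E_j$. It has at most $M$ points and is a $\gamma/4$-net. Hence for each $z\in E_j$ we can fix a pool point
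$$p_j(z)\in(1-\gamma)z+\gamma\,\mathbb B_j(1/4).\tag{1}$$
It lies within distance $2m\gamma$ of $z$.

> **Algorithm 2: one phase.** Set $E_1=X_1$. In epoch $j$, start a fresh run on $\mathcal P_j$, with estimates $\hat A_j$. The estimates of earlier epochs keep their final values. After each answer:
>
> - **Restart.** If $\sum_{i\le j}\hat A_i(p_i(z))>\Theta$ for every $z\in E_j$, begin a new phase.
> - **Cut.** Otherwise, suppose that $\hat A_j(q)>6\Theta$ for some $q\in\mathcal P_j\cap\mathbb B_j(1/2)$. In the coordinates of $E_j$, choose a linear functional $v_j$ of norm one such that $v_j(p)\le1/2$ whenever $\hat A_j(p)\le5\Theta$. Begin epoch $j+1$ with $E_{j+1}=E_j\cap\{v_j\le3/4\}$.

We show that $v_j$ exists on the event of Lemma 3. If it does not exist, the agent plays arbitrarily.

## 4 Guarantees on Regret

### 4.1 Lipschitz Convex-Concave Case

**Assumption 3.** Every sample has norm at most $G$.

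**Theorem 1.** *Let Assumptions 1–3 hold. Against every opponent and for every agent $i$, the algorithm of Section 3.2 satisfies*
$$\mathbb E\,R_1^{(i)}(T)\le\tilde O\Big(\sqrt T+\tau\,(T/\tau)^{(1/2-2/d)_+}\Big).$$
*Its messages have $\tilde O(n^2)$ bits.*

The team's dimension $m$ affects only the constant and the power of the logarithm. The predictor searches large finite nets, so this version is not computationally efficient.

### 4.2 Smooth Case

**Assumption 4.** Each $f_j(\cdot,y)$ extends to a convex function on $\mathbb R^m$ with $\beta$-Lipschitz gradient, and samples are unbiased for this gradient. On $X_1\times X_2$, the gradient $\nabla_1f_j$ has norm at most $L$ and is $\beta$-Lipschitz in $y$.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and put $S=\sum_{1\le k\le T/\tau}k^{-2/d}$. Against every opponent and for every agent $i$, the algorithm of Section 3.1 with a suitable $\eta$ satisfies*
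$$\bar R_1^{(i)}(T)\le CD_1\Big[(L+\nu)\sqrt T+\tau\big(L+\beta D_1+\beta D_2\sqrt{dS}\big)\Big],$$
*where $C$ is an absolute constant.*

The sum $S$ is bounded for $d=1$, logarithmic for $d=2$, and $O((T/\tau)^{1-2/d})$ for $d\ge3$. So on every network the pseudo regret is at most $(C+o(1))(L+\nu)D_1\sqrt T$. Each decision costs one projection and one tree lookup.

### 4.3 Lower Bounds

**Theorem 3.** *For each $d\ge1$ there is $c_d>0$ with the following property. Let $n\ge2$, $B\ge1$ and $T\ge\tau=nB$. For every algorithm there are a network, a game and an opponent such that*
$$\bar R_1^{(1)}(T)\ge c_d\big(\sqrt T+\tau+\epsilon\sqrt{\tau T}\big)$$
*in each of the following cases:*

- *(a) $m=1$ and $\epsilon=(bT/B)^{-2/d}$, if messages have $b$ bits, even when each agent knows its own cost exactly;*
- *(b) $m=1$ and $\epsilon=(nT)^{-2/(d+4)}$, with unrestricted messages;*
- *(c) $m\le T$ and $\epsilon=(nT)^{-1/(d+2)}$, with unrestricted messages.*

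*The game satisfies Assumptions 1–4, with constants and diameters bounded in terms of $d$. The opponent shows the same action to all agents.*

Call the horizon beyond which the regret is $\tilde O(\sqrt T)$ the *transient time*. Comparing Theorem 3 with Theorems 1 and 2 gives the main conclusion.

**Corollary 1.** *Fix $n\ge2$ and $d$, and let $T\ge\tau$. The following hold up to logarithmic factors.*

1. *For fixed $m$ and messages of $\log^cT$ bits, with $c$ a large enough constant, the minimax pseudo regret under Assumptions 1–3 is*
$$\sqrt T+\tau\quad(d\le4),\qquad\qquad\sqrt T+\tau^{1/2+2/d}\,T^{1/2-2/d}\quad(d\ge4).$$
2. *For fixed $m$ and unrestricted messages, the optimal transient time is $\tau^{\max\{2,\,1+d/4\}}$.*
3. *For smooth costs, the optimal transient time that holds uniformly in $m$ is $\tau^{\max\{2,\,1+d/2\}}$.*

## 5 Guarantees on Convergence

D-PMD does not drive teammates to consensus, so we ask what regret bounds alone imply. Suppose that the views have fixed row-stochastic weights,
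$$u_{2,i}(t)=\sum_jP_{ij}x_{2,j}(t),\qquad u_{1,j}(t)=\sum_iQ_{ji}x_{1,i}(t).$$
Write $\hat u_{2,i},\hat u_{1,j}$ for their averages over $T$ rounds, and define the regrets $R_2^{(j)}$ of $\Sigma_2$ symmetrically. The gap function is $\delta(x,y)=\max_{y'}U(x,y')-\min_{x'}U(x',y)$. Define
$$\iota=\min_{p,q}\ \frac12\sum_{i,j}|p_iP_{ij}-q_jQ_{ji}|,$$
where $p,q$ range over probability vectors. We call the weights *reversible* if $\iota=0$. Equal weights on an undirected bipartite graph are reversible, with $p,q$ proportional to the degrees.

**Theorem 4.** *Let $p,q$ attain $\iota$. For every convex-concave $U$ with values in $[0,1]$ and every sequence of play,*
$$\sum_{i,j}p_iq_j\,\delta(\hat u_{1,j},\hat u_{2,i})\le\iota+\frac1T\Big(\sum_ip_iR_1^{(i)}(T)+\sum_jq_jR_2^{(j)}(T)\Big).$$
*Conversely, if $\iota>0$, there are a matrix game with entries in $[0,1]$ and a sequence of play such that all regrets are bounded above and $\delta(\hat u_{1,j},\hat u_{2,i})\to\iota$ for all $i,j$.*

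In particular, if the weights are reversible and both teams run the algorithm of Theorem 1, the expected weighted gap is $\tilde O(T^{-1/2})$ after the two transient times.

## 6 Conclusion and Future Work

In a game of fixed dimension, a team can attain regret $\tilde O(\sqrt T)$ against any opponent, with no dependence on its network after a transient. The exponent of that transient is set by the opponent's dimension.

Three questions remain open. Our bounds are sharp in $T$ and $B$, but not in $n$. We do not know whether the logarithms in Theorem 1 can be removed. We also lack an efficient algorithm with the exponent of that theorem.

## Appendix

Throughout, $e_t=g_t-\tilde g_t$. In the upper bounds, $K\le T/\ell$ is the number of complete blocks of one copy. An incomplete last block adds at most $\ell LD_1$ to the regret, which both bounds allow. So we may assume $T\ge\ell$ and ignore that block.

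**Lemma 1.** *For every $w\in Z$, Algorithm 1 satisfies*
$$\sum_t\langle g_t,w_t-w\rangle\le\frac{3D_\psi(w,z_1)}\eta+\frac\eta2\Big[\sum_t\big(\|\tilde g_t\|_*^2+\ell\|e_t\|_*^2\big)+\sum_k\|c_k\|_*^2\Big]+\sum_k\Big\langle\sum_{t\in I_k}e_t-c_k,\ z_k-w\Big\rangle .$$

*Proof.* Fix a block and number its rounds $1,\dots,\ell$. Write $z=z_k$, $z^+=z_{k+1}$, $c=c_k$ and $D=D_\psi$. The objective $\Phi_t$ minimized by $w_t$ is $1/\eta$-strongly convex. So for all $w'\in Z$,
$$\Phi_t(w')+\langle\tilde g_t,w'\rangle\ge\Phi_t(w_t)+\langle\tilde g_t,w_t\rangle-\tfrac\eta2\|\tilde g_t\|_*^2 .$$
Take $w'=w_{t+1}$ for $t<\ell$ and $w'=z^+$ for $t=\ell$. Since $w_1=z$ and $\Phi_{t+1}=\Phi_t+\langle\tilde g_t,\cdot\rangle+D(\cdot,z)/(\eta\ell)$, summing gives
$$\sum_t\langle\tilde g_t,w_t-z^+\rangle\le\frac2\eta D(z^+,z)-\frac1{\eta\ell}\sum_tD(w_t,z)+\frac\eta2\sum_t\|\tilde g_t\|_*^2 .$$
The optimality of $z^+$ and the three-point identity give
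$$\Big\langle c+\sum_t\tilde g_t,z^+-w\Big\rangle\le\frac3\eta\big[D(w,z)-D(w,z^+)-D(z^+,z)\big].$$
Young's inequality gives
$$\sum_t\langle e_t,w_t-z\rangle\le\frac1{\eta\ell}\sum_tD(w_t,z)+\frac{\eta\ell}2\sum_t\|e_t\|_*^2,\qquad\langle c,z-z^+\rangle\le\frac1\eta D(z^+,z)+\frac\eta2\|c\|_*^2 .$$
The four left-hand sides add up to $\sum_t\langle g_t,w_t-w\rangle-\langle\sum_te_t-c,z-w\rangle$. Add the four inequalities and sum over the blocks. ∎

**Lemma 2.** *Let $V:X_2\to[-1,1]$ be an unknown difference of two $L$-Lipschitz concave functions, and let $\epsilon\ge1/T$. Points $y_1,\dots,y_K$ arrive in turn, each with a value within $\epsilon$ of $V(y_k)$. There are predictors $\tilde V_k:X_2\to[-1,1]$, built from the first $k-1$ observations, such that*
$$\sum_k\big(\tilde V_k(y_k)-V(y_k)\big)^2\le\tilde O\big(K\epsilon^2+K^{(1-4/d)_+}\big).$$

*Proof.* If $\epsilon>1$, predict zero. Otherwise, let $j^*$ be the largest integer with $2^{-j^*}\ge\epsilon$.

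Bronshtein's theorem [17] states that uniformly bounded, uniformly Lipschitz convex functions on a $d$-dimensional cube have sup-norm $r$-nets of logarithmic size $O(r^{-d/2})$. Both concave parts of $V$ extend to a cube, and they are uniformly bounded after subtracting a common constant. So for each $0\le j\le j^*$ we may fix a $2^{-j}$-net for $V$ of logarithmic size $O(2^{jd/2})$.

At scale $j$, keep the members of the net that have been within $2\cdot2^{-j}$ of every value received. A member within $2^{-j}$ of $V$ is never discarded. Let $\mu_j(y)$ be a median of the survivors at $y$. Say that scale $j$ *errs* at step $k$ if $|\mu_j(y_k)-V(y_k)|>3\cdot2^{-j}$. At least half of the survivors are then discarded, so scale $j$ errs $O(2^{jd/2})$ times.

To predict at $y$, start from $\mu_{j^*}(y)$. Project it successively onto the intervals $\mu_j(y)\pm3\cdot2^{-j}$ for $j=j^*-1,\dots,0$, and then onto $[-1,1]$. Projection onto an interval containing $V(y)$ never increases the error. The error is therefore at most $6\epsilon$ if no scale errs, and at most $12\cdot2^{-j}$ if $j$ is the smallest index that errs. The total squared error is at most
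$$36K\epsilon^2+O\Big(\sum_{j\le j^*}4^{-j}\min\{K,2^{jd/2}\}\Big).$$
There are $O(\log T)$ summands, each at most $K^{(1-4/d)_+}$. ∎

**Lemma 3.** *There are $\eta$ and $\rho$ with $\ell\le\rho\le\tilde O(\sqrt T+\tau(T/\tau)^{(1/2-2/d)_+})$ such that the following holds. Given the past before a run on a pool, with probability at least $1-T^{-3}$,*
$$A(p)\ge-\rho\quad\text{and}\quad|\hat A(p)-A(p)|\le\rho$$
*for every pool point $p$, after every block of the run.*

*Proof.* We use Freedman's inequality [20]. If a martingale has increments bounded by $b$, then with probability at least $1-2e^{-\lambda}$ either its total conditional variance exceeds $v$, or all its partial sums are at most $\sqrt{2v\lambda}+b\lambda$ in absolute value. Each bound below fails with probability at most a prescribed power of $1/T$, so a union bound applies.

Each coordinate of $a_k-g_{s_k}$ is $O(1/T)$ plus an average of $\tau$ bounded martingale differences. Hence $\|a_k-g_{s_k}\|_\infty\le\epsilon=\tilde O(\tau^{-1/2})$ for all $k$. Apply Lemma 2 to each of the at most $M=\tilde O(1)$ coordinates. This gives
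$$\sum_k\|e_{s_k}\|_\infty^2\le\tilde O(W),\qquad W:=K/\tau+K^{(1-4/d)_+}.$$
It follows that $\sum_k\|c_k\|_\infty^2\le\tilde O(\ell^2W)$.

Just before $s_k$ is drawn, $Y_k=\|e_{s_k}\|_\infty^2\in[0,4]$ has conditional mean $\bar Y_k=\ell^{-1}\sum_{t\in I_k}\|e_t\|_\infty^2$. The process $\exp\sum_k(\bar Y_k/8-Y_k/4)$ is a supermartingale. By Markov's inequality, $\sum_t\|e_t\|_\infty^2\le\tilde O(\ell W)$.

Let $v_t$, for $t\in I_k$, be vectors determined before $s_k$ is drawn, with $\|v_t\|_1\le2$. Then
$$\sum_k\Big[\sum_{t\in I_k}\langle e_t,v_t\rangle-\langle c_k,v_{s_k}\rangle\Big]
=\sum_k\Big[\sum_{t\in I_k}\langle e_t,v_t\rangle-\ell\langle e_{s_k},v_{s_k}\rangle\Big]-\ell\sum_k\langle a_k-g_{s_k},v_{s_k}\rangle.\tag{2}$$
The first sum on the right is a martingale with increments $O(\ell)$. Its total conditional variance is at most $4\ell\sum_t\|e_t\|_\infty^2\le\tilde O(\ell^2W)$. The last term is $O(1)$ plus a sum of at most $KM\tau$ martingale differences of size $O(\ell/\tau)$. So all partial sums of (2) are $\tilde O(\ell\sqrt W)$.

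With $v_t=\mathbf 1_p-w_t$, expression (2) equals $A(p)-\hat A(p)$. With $v_t=z_k-\mathbf 1_p$, it equals the last term of Lemma 1, and so
$$-A(p)\le\frac{3\log M}\eta+\eta\,\tilde O(T+\ell^2W)+\tilde O(\ell\sqrt W).$$
Take $\eta=(T+\ell^2W)^{-1/2}$. Then $\rho=\tilde O(\sqrt T+\ell\sqrt W)$ works. This has the stated order because $\ell=3M\tau$ and $K\le T/\ell$. ∎

**Proof of Theorem 1.** The two copies have at most $T$ epochs in total. So the conclusion of Lemma 3 holds for all epochs with probability at least $1-T^{-2}$. The regret never exceeds $T$, so we may work on this event.

Fix a phase and the end of a block in its epoch $j\le J$. Let $A_i$ be the advantage accumulated in epoch $i$, and let $A=\sum_{i\le j}A_i$. One block changes an advantage by at most $\ell\le\rho$ at every point.

*Step 1: cuts are well defined.* On the convex hull of $\{p:\hat A_j(p)\le5\Theta\}$ we have $A_j\le5\Theta+\rho$. A point $q$ that triggers a cut has $A_j(q)>6\Theta-\rho$, so it lies outside this hull. Since $q\in\mathbb B_j(1/2)$, a separating functional serves as $v_j$. If the hull is empty, any functional of norm one serves.

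*Step 2: points of $E_j$.* For each unit vector $v$ in the coordinates of $E_i$, some pool point lies within $1/8$ of $3v/8$. Hence $\mathbb B_i(1/4)$ lies in the convex hull of $\mathcal P_i\cap\mathbb B_i(1/2)$. No cut was triggered before the latest block of epoch $i$, so $A_i\le6\Theta+2\rho\le7\Theta$ on $\mathbb B_i(1/4)$. By (1), convexity and Lemma 3, every $z\in E_i$ satisfies
$$(1-\gamma)A_i(z)\ge A_i(p_i(z))-7\gamma\Theta\ge\big(\hat A_i(p_i(z))\big)_+-\frac\Theta{4J}.\tag{3}$$
Summing over $i\le j$ gives $A\ge-\Theta/2$ on $E_j$. If a restart is triggered, it gives $A>0$ on $E_j$.

*Step 3: a witness.* Let $j\ge2$. We claim that some $z\in E_j$ satisfies
$$\sum_{i\le j}A_i(p_i(z))\le2\Theta.\tag{4}$$
The preceding block belonged to an epoch $j'\in\{j-1,j\}$ and triggered no restart. So at that time some $z\in E_{j'}$ had $\sum_{i\le j'}\hat A_i(p_i(z))\le\Theta$.

Suppose that $j'=j-1$. Every estimate is at least $-2\rho$, so $\hat A_{j'}(p_{j'}(z))\le5\Theta$. Hence $v_{j'}(z)\le1/2+2m\gamma<3/4$. Thus $z\in E_j$ in both cases. The left side of (4) is now at most $\Theta+J\rho+\ell\le2\Theta$.

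*Step 4: points outside $E_j$.* Let $x\in X_1\setminus E_j$, so that $j\ge2$. Let $b=(1-\lambda)z+\lambda x$ be the last point of the segment $[z,x]$ in $E_j$. Then $v_{i^*}(b)=3/4$ for some $i^*<j$. Write $p_i(z)=(1-\gamma)z+\gamma o_i$ with $o_i\in\mathbb B_i(1/4)$, and put
$$\lambda'=\frac{\lambda(1-\gamma)}{1-\lambda\gamma}\le\lambda,\qquad\gamma'=(1-\lambda')\gamma\le\gamma .$$
Comparing the coefficients of $z$, $x$ and $o_i$ shows that
$$b_i:=(1-\lambda')p_i(z)+\lambda'x=(1-\gamma')b+\gamma'o_i\in E_i\qquad(i\le j).$$
Now $v_{i^*}(p_{i^*}(b_{i^*}))\ge3/4-\gamma-2m\gamma>1/2$. By the choice of $v_{i^*}$, the estimate at this pool point exceeds $5\Theta$. Apply (3) to each $b_i$, and then use convexity and (4):
$$4\Theta\le\sum_{i\le j}A_i(b_i)\le2\Theta+\lambda'A(x).$$
Therefore $A(x)>0$. Since $A(x)\le T$, we also get $\lambda\ge1/T$.

*Step 5: the number of epochs.* By Step 4, $E_j\supset z+(X_1-z)/T$, so $\operatorname{vol}E_j\ge T^{-m}\operatorname{vol}X_1$. Each cut removes an open ball of radius $1/8$ from a body contained in a ball of radius $m$. It therefore removes at least a fraction $(8m)^{-m}$ of the volume. Hence $j\le1+m(8m)^m\log T<J$. By induction, the condition $j\le J$ holds throughout.

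By Steps 2 and 4, every completed phase has negative regret against every point of $X_1$. The last phase has regret at most $\Theta/2=4J\rho$. Adding the two copies gives the bound. A message holds at most $n$ queries or $n^2M$ rounded reports, which take $\tilde O(n^2)$ bits. ∎

**Proof of Theorem 2.** Fix $x\in X_1$ and put
$$\Delta_t=U(x,u_t)-U(w_t,u_t)-\langle g_t,x-w_t\rangle\ge0.$$
The regret of one copy against $x$ is $\sum_t[\langle g_t,w_t-x\rangle-\Delta_t]$. The standard co-coercivity inequality for convex $\beta$-smooth functions on $\mathbb R^m$ gives
$$\|g_t-\nabla_1U(x,u_t)\|^2\le2\beta\Delta_t.\tag{5}$$
Let $W=\mathbb E\sum_k\|e_{s_k}\|^2=\ell^{-1}\mathbb E\sum_t\|e_t\|^2$. The answer $a_k$ is unbiased and has variance at most $\nu^2/\tau$, so the last term of Lemma 1 has mean zero. Using $\|\tilde g_t\|^2\le2L^2+2\|e_t\|^2$ and $\ell=3\tau$, we obtain
$$\mathbb E\sum_t\langle g_t,w_t-x\rangle\le\frac{3D_1^2}{2\eta}+\eta\big[(L^2+2\nu^2)T+2\ell^2W\big].\tag{6}$$

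For $k\ge2$, the prediction $\tilde g_{s_k}$ is the answer $a_{k'}$ stored in the parent of the node that receives $a_k$. With $s=s_k$ and $s'=s_{k'}$,
$$e_s=[g_s-\nabla_1U(x,u_s)]+[\nabla_1U(x,u_s)-\nabla_1U(x,u_{s'})]+[\nabla_1U(x,u_{s'})-g_{s'}]+[g_{s'}-a_{k'}].$$
Each index $k'$ occurs at most twice, and both views lie in its cell. The $i$th shallowest occupied node has depth at least $\lfloor\log_2i\rfloor$, so its cell has diameter at most $2\sqrt dD_2i^{-1/d}$. Together with (5), this gives
$$W\le L^2+\frac{24\beta}\ell\,\mathbb E\sum_t\Delta_t+32d\beta^2D_2^2S+\frac{8K\nu^2}\tau .$$
Substitute this into (6). If $\eta\le1/(48\beta\ell)$, the term containing $\Delta_t$ is absorbed by $-\sum_t\Delta_t$. The expected regret against $x$ is then at most $3D_1^2/(2\eta)+\eta\Lambda$, where
$$\Lambda=(L^2+50\nu^2)T+2\ell^2L^2+64d\beta^2D_2^2\ell^2S .$$
With $\eta=\min\{1/(48\beta\ell),\,D_1/\sqrt\Lambda\}$, this is at most $72\beta\ell D_1^2+\frac52D_1\sqrt\Lambda$. Adding the two copies completes the proof. ∎

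**Proof of Theorem 3.** It suffices to prove each of the three terms separately.

*Step 1: the network and the first two terms.* The agents form a path whose edges are present only in rounds divisible by $B$. Agents $1,\dots,\lfloor n/2\rfloor$ are *near* and have cost zero. The others are *far* and share a cost $F$. Thus $U$ is $F$ times a factor of at least $1/2$.

In this proof, blocks have length $\ell=\lfloor n/2\rfloor B\ge\tau/3$, and $K=\lfloor T/\ell\rfloor$. Nothing that a far agent sends during a block can affect the actions of agent 1 in that block.

Let $X_1=[-1,1]$ and $X_2=[0,1]^d$, and let $\sigma$ be a uniform sign. For $F=\sigma x$, no round has negative regret, and the first block has mean regret at least $\ell/2$.

For $F=x(2y^{(1)}-1)$, let the values $2y^{(1)}-1$ be independent signs with mean $\sigma\theta$, where $\theta=1/(5\sqrt T)$. By Pinsker's inequality, the laws of $r$ such signs under $\sigma=\pm1$ satisfy
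$$\text{total variation distance}\le\theta\sqrt{3r/2}\qquad(\theta\le1/2).\tag{7}$$
Here the distance is at most $1/4$, so the mean regret is at least $3\theta T/8$.

*Step 2: the game for the third term.* Take $m\in\{1,K\}$, $N_0\ge K$ and $h\le1/2$, to be chosen later. Put $N=64K\lceil N_0/K\rceil$ and $q=\lceil N^{1/d}\rceil$. Choose $N$ cells of the grid of mesh $1/q$ in $X_2$, and split them into $K$ groups of equal size.

Let $\phi_r:X_2\to[0,1]$ be a rescaled copy of a fixed smooth bump, supported inside cell $r$ and equal to one at its center $y_r$. For $r$ in group $k$, put $c(r)=1$ if $m=1$, and $c(r)=k$ if $m=K$. With independent uniform signs $\zeta_r$, define
$$X_1=[-m^{-1/2},m^{-1/2}]^m,\qquad F(x,y)=h\sum_r\zeta_r\,x^{(c(r))}\phi_r(y)-\tfrac12\|y\|^2 .$$
A sample in cell $r$ is plus or minus the $c(r)$th unit vector, with mean $\nabla_1F$. Other samples are zero. Assumptions 1–4 hold, with constants depending only on $d$, provided that
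$$hq^2m^{-1/2}\le c_d'\quad\text{and}\quad hq\le c_d'\tag{8}$$
for a small $c_d'>0$. The first condition gives concavity and the second gives smoothness.

*Step 3: the opponent.* Let $\sigma\in\{\pm1\}^m$ be uniform. In block $k$, the opponent will generate a cell $r_k$, a sign $\kappa_k$ and a bit $\chi_k$. Let $\mathcal G_k$ record these variables for the earlier blocks, the messages sent from far to near agents before block $k$, and the random bits already used by the near agents.

At the start of block $k$, draw $r=r_k$ uniformly from group $k$, and put $c=c(r)$. Draw $\kappa_k$ with mean $\theta\sigma_c$, where now $\theta=\frac15\sqrt{m/K}$. For this cell, let
$$\pi_\alpha=\mathbb P(\zeta_r=\alpha\mid\mathcal G_k)\quad(\alpha=\pm1),\qquad\pi=\min\{\pi_{1},\pi_{-1}\}.$$
If $\kappa_k=\zeta_r$, set $\chi_k=1$ with probability $\pi/\pi_{\zeta_r}$. In all other cases set $\chi_k=0$. The opponent shows $y_r$ throughout the block if $\chi_k=1$, and shows $0$ otherwise. It also shows $0$ after block $K$.

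The history depends on $\sigma$ only through the signs $\kappa_1,\kappa_2,\dots$. Hence $\zeta$ is independent of $\sigma$ given $\mathcal G_k$, and
$$\mathbb P(\chi_k=1,\ \zeta_r=\alpha\mid\mathcal G_k,r,\sigma)=\pi\,\frac{1+\theta\sigma_c\alpha}2 .$$
On $\{\chi_k=1\}$, the action of agent 1 in a round $t$ of this block is a function $\tilde x_t$ of $\mathcal G_k$, $r$ and fresh random bits. Its mean regret in that round against $-\sigma/\sqrt m$ is therefore at least
$$\frac{h\theta}2\,\mathbb E\big[\pi\,(m^{-1/2}+\sigma_c\tilde x_t^{(c)})\big]\ge\frac{h\theta}{2\sqrt m}\Big(\mathbb E\pi-\frac18\Big).\tag{9}$$
The inequality uses $|\pi\tilde x_t^{(c)}|\le1/(2\sqrt m)$ and (7), since at most $K/m$ signs involve $\sigma_c$.

*Step 4: most signs remain uncertain.* We bound the mutual information $I(\zeta;\mathcal G_{K+1})$ by the chain rule. The variables $r_k$, $\kappa_k$ and the random bits contribute nothing, and each $\chi_k$ contributes at most one.

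In case (a), the messages contribute at most $bT/B$. In cases (b) and (c), messages are functions of the views, random bits and samples. Each of the at most $nT$ samples contributes at most $h^2$, which bounds its divergence from a fair sign.

We will choose the parameters so that $I(\zeta;\mathcal G_{K+1})\le K+N_0\le N/32$. Pinsker's inequality and the independence of the $\zeta_r$ then give
$$\sum_k\ \sum_{r\text{ in group }k}\mathbb E\big[\mathbb E[\zeta_r\mid\mathcal G_k]^2\big]\le2\sum_rI(\zeta_r;\mathcal G_{K+1})\le\frac N{16}.$$
Since $\pi=\frac12(1-|\mathbb E[\zeta_r\mid\mathcal G_k]|)$, the average of $\mathbb E\pi$ over the blocks is at least $3/8$. Summing (9) shows that some fixed $(\zeta,\sigma)$ has
$$\bar R_1^{(1)}(T)\ge\frac{h\ell\sqrt K}{40}\ge\frac h{100}\sqrt{\tau T}.$$

*Step 5: parameters.* Let $h$ be $\epsilon$ times a small constant depending on $d$, and choose:

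- in case (a), $m=1$ and $N_0=bT/B$;
- in case (b), $m=1$ and $N_0=(nT)^{d/(d+4)}$;
- in case (c), $m=K$ and $N_0=(nT)^{d/(d+2)}$.

In case (a), $N_0\ge K$. In cases (b) and (c) we have $N_0=nT\epsilon^2$, so $nTh^2\le N_0$, as Step 4 requires. If $N_0<K$ in these cases, then $\epsilon\sqrt{\tau T}=O(\sqrt T)$ and Step 1 suffices.

In cases (a) and (b), $\epsilon=N_0^{-2/d}$, so (8) holds. In case (c), $\epsilon=N_0^{-1/d}$, so (8) holds if $\epsilon\sqrt K\ge1$. Otherwise $\epsilon\sqrt{\tau T}=O(\tau)$, and Step 1 again suffices. ∎

**Proof of Theorem 4.** Let $H_{ij}=\frac1T\sum_tU(x_{1,i}(t),x_{2,j}(t))\in[0,1]$. Applying Jensen's inequality over the agents and then over time gives
$$\sum_jP_{ij}H_{ij}\le\min_xU(x,\hat u_{2,i})+\frac{R_1^{(i)}(T)}T,\qquad\sum_iQ_{ji}H_{ij}\ge\max_yU(\hat u_{1,j},y)-\frac{R_2^{(j)}(T)}T .$$
Weight these by $p_i$ and $q_j$ and subtract. The first claim follows because $\sum_{i,j}(q_jQ_{ji}-p_iP_{ij})H_{ij}\le\iota$.

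For the converse, note that
$$\iota=\min_{p,q}\ \max_{H_{ij}\in[0,1]}\sum_{i,j}(q_jQ_{ji}-p_iP_{ij})H_{ij}.$$
By the minimax theorem, there is a matrix $H$ with entries in $[0,1]$ such that
$$\underline v=\max_i\sum_jP_{ij}H_{ij}\quad\text{and}\quad\bar v=\min_j\sum_iQ_{ji}H_{ij}$$
satisfy $\bar v-\underline v=\iota$. Put $v=(\underline v+\bar v)/2$ and fix an integer $k\ge2/\iota$.

The game has ordinary rows $(i,s)$ and ordinary columns $(j,s')$, with $s,s'\in\mathbb Z_k$. Their entry is $H_{ij}$ if $s=s'$, and $v$ otherwise. One extra row has entry $\underline v$ against every ordinary column. One extra column has entry $\bar v$ against every ordinary row, and entry $v$ against the extra row.

In round $t$, agents $i$ and $j$ play $(i,t\bmod k)$ and $(j,t\bmod k)$. Over each period, an ordinary row costs at least $v-1/k\ge\underline v$ on average against any agent's views. So the best fixed row costs exactly $\underline v$, while agent $i$ pays at most $\underline v$. Symmetrically, the best fixed column earns exactly $\bar v$, while agent $j$ earns at least $\bar v$. Hence all regrets are at most $k$, and every gap tends to $\bar v-\underline v=\iota$. ∎
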